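# The robustness–efficiency frontier in event study settings

Claude

*Autonomous unpublished manuscript*

Marcus and Sant'Anna (2021) show that a GMM difference-in-differences (DID) estimator is semiparametrically efficient under a strong parallel trends assumption (PTA). That estimator can be inconsistent when only a weaker PTA holds, and it is unreliable at high confidence levels when outcomes have heavy tails. Assuming only finite second moments, we construct one estimator that is semiparametrically efficient and has neither defect. Under the strong PTA, its error quantiles attain the efficient Gaussian ones for all error probabilities down to any prescribed $e^{-o(n)}$. Under each weaker PTA in a nested list, its error at that smallest probability is less than twice the efficient error, and no equally efficient estimator does better. For any finite list of linear PTAs, nested or not, we determine to first order all high-confidence error bounds that can hold together.

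## 1 Introduction

In DID designs with staggered adoption, researchers must decide which cohorts and periods they trust to have parallel trends. Marcus and Sant'Anna (2021, henceforth M&S) describe this choice as a trade-off between robustness and efficiency. A stronger PTA overidentifies the treatment effects, and their Proposition 4.1 shows that GMM then attains the semiparametric efficiency bound. Chen, Sant'Anna and Xie (2025) obtain the bound in closed form and allow for covariates. In both papers, the efficiency guarantee is a normal limit under the chosen PTA. It does not describe what happens when that PTA fails, or how large the error is in rare samples.

In this paper, we strengthen Proposition 4.1 of M&S in both respects. Let $\sigma_0^2\le\sigma_1^2$ be the efficiency bounds under a strong and a weak PTA. Let $z$ be the normal critical value for an error probability $\delta\to0$. With probability at least $1-\delta$, and to first order, our estimator has error at most

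$$
\sigma_0\,z/\sqrt n\ \text{ under the strong PTA},\qquad (2\sigma_1-\sigma_0)\,z/\sqrt n\ \text{ under the weak PTA alone}.
$$

The second bound holds however badly the strong PTA fails. Under the strong PTA, the same estimator is also efficient at every larger error probability and has the GMM influence function.

We then show that these constants cannot be improved. More generally, suppose one wants error at most $r_j/\sqrt n$ under PTA $j$, at the level with critical value $z_j\to\infty$. To first order, this is possible if and only if

$$
r_j+r_l\ \ge\ \sigma_{jl}\,(z_j+z_l)\qquad\text{for all } j,l,
$$

where $\sigma_{jl}^2$ is the smallest asymptotic variance of a linear DID estimator valid under each of the two PTAs.

Our construction uses several earlier ideas. Limiting the distance between a restricted and an unrestricted estimator goes back to Efron and Morris (1971) and Bickel (1984). Armstrong, Kline and Sun (2025), the closest work on this trade-off, compute optimal compromises in a normal model under squared error. Comparing nested estimators is the method of Lepski (1990). In Gaussian models, Cai and Low (2005) show that adaptation is governed by pairs of parameter spaces. Our max–min formula in Section 5.2 adapts the pairwise construction of Juditsky and Nemirovski (2020). What we add is the exact frontier and its attainment in the semiparametric model, with unknown covariances and only two moments.

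Heavy tails are an obstacle because sample means and estimated GMM weights both fail too often. For a scalar mean, estimators with the Gaussian constant are given by Catoni (2012), Devroye et al. (2016), Lee and Valiant (2022), Minsker (2023), and Oliveira, Orenstein and Rico (2025). These results do not address estimated weights or overidentifying restrictions. Cheng, Hu and Huang (2026) give sub-Gaussian bounds for winsorized two-group DID. Otsu (2011) derives moderate deviation approximations for GMM itself, which we show cannot hold under two moments alone.

Section 2 sets up the problem, and Section 3 explains the limits of the GMM guarantee. Section 4 presents the estimator and the main result. Section 5 derives the frontier, and Section 6 concludes. All proofs are in the Appendix.

## 2 Difference-in-differences with staggered adoption

### 2.1 Framework

There is a fixed number $\mathcal T$ of periods. A unit has outcomes $Y=(Y_1,\dots,Y_{\mathcal T})'$ and adoption date $G\in\mathcal G\subseteq\{2,\dots,\mathcal T,\infty\}$. We assume $\infty\in\mathcal G$. Otherwise, drop all periods from the last adoption date onward and relabel the last cohort.

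**Assumption 2.1 (Sampling).** The $(G_i,Y_i)$, $i\le n$, are iid with law $P$. Moreover, $E|Y|^2<\infty$ and $p_g=P(G=g)>0$ for $g\in\mathcal G$.

**Assumption 2.2 (Staggered adoption, no anticipation).** $Y_t=Y_t(1)$ for $t\ge G$, and $E[Y_t\mid G=g]=E[Y_t(0)\mid G=g]$ for $t<g$.

Let $m_g$ and $\Sigma_g$ be the mean and covariance of $Y$ given $G=g$. Let $e=(1\{G=g\})_{g\ne\infty}$, $p=Ee$ and $\Sigma_p=\operatorname{diag}(p)-pp'$. Define

$$
\mu=\big((m_g)_{g\in\mathcal G},\,p\big),\qquad \Omega=\operatorname{blockdiag}\big((\Sigma_g/p_g)_{g\in\mathcal G},\,\Sigma_p\big).
$$

Thus $\Omega$ is the asymptotic covariance of the sample analogue of $\mu$. It may be singular. We write $B^+$ for the Moore–Penrose inverse, $\preceq$ for the positive semidefinite order, and $v^{\otimes2}=vv'$.

### 2.2 Parallel trends assumptions as sets of weights

Let $\Delta m_{g,t}=m_{g,t}-m_{g,t-1}$ and $g_0=\min\mathcal G$. Section 2.2 of M&S considers three PTAs. Each identifies

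$$
ATT(g,t)=E[Y_t(1)-Y_t(0)\mid G=g]=\sum_{s=g}^t(\Delta m_{g,s}-\Delta m_{\infty,s}).
$$

They differ in what they impose on the data.

| PTA | Restrictions on $\mu$ |
|---|---|
| All periods and groups | $\Delta m_{g,t}=\Delta m_{\infty,t}$ for $2\le t<g<\infty$ |
| Not-yet-treated | $\Delta m_{g,t}=\Delta m_{\infty,t}$ for $g_0\le t<g<\infty$ |
| Never-treated | none |

For the second row, the PTA says that $E[\Delta Y_t\mid G>s]$ is the same for all $s\ge t$ whenever $t\ge g_0$. Comparing $s=g-1$ with $s=g$ gives the restriction. Conversely, any law obeying a row is compatible with that PTA: set $Y_t(0)=Y_{G-1}+m_{\infty,t}-m_{\infty,G-1}$ for $t\ge G$.

We therefore represent *PTA $j$* by a known matrix $R_j$ and a known vector $a_j$. It asserts that $R_j\mu=0$ and that the target is $\theta=a_j'\mu$. Equivalently, $\theta=w'\mu$ for every $w$ in

$$
\mathcal W_j=a_j+\operatorname{row}(R_j).
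$$

PTAs $0,\dots,J$ are *nested* if $\mathcal W_0\supseteq\dots\supseteq\mathcal W_J$. The three rows above are nested. The targets include each $ATT(g,t)$, the treated and counterfactual means, and the cohort shares.

### 2.3 Efficiency bounds and error radii

Let $w_j$ minimize $w'\Omega w$ over $\mathcal W_j$, and let $\sigma_j^2$ be the minimum. For a vector $w$ with blocks $w_{[g]}$ and $w_{[p]}$, put

$$
\phi_w(G,Y)=w_{[G]}'(Y-m_G)/p_G+w_{[p]}'(e-p),
$$

so that $E\phi_w^2=w'\Omega w$. Then $\sigma_j^2$ is the efficiency bound under PTA $j$, and $\phi_{w_j}$ is the efficient influence function.

Given estimates $\hat\mu$ and $\hat\Omega$, define

$$
\hat w_j=a_j-R_j'(R_j\hat\Omega R_j')^+R_j\hat\Omega a_j,\qquad \hat\theta_j=\hat w_j'\hat\mu,\qquad \hat\sigma_j^2=\hat w_j'\hat\Omega\hat w_j. \tag{2.1}
$$

The vector $\hat w_j$ minimizes $w'\hat\Omega w$ over $\mathcal W_j$. With sample means and covariances, $\hat\theta_j$ is efficient GMM in minimum distance form.

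We measure the accuracy of an estimator $\tilde\theta$ by its *error radius*

$$
Q_P(\tilde\theta,\delta)=\inf\{r\ge0: P(\sqrt n\,|\tilde\theta-\theta|>r)\le\delta\}.
$$

An estimator distributed as $N(\theta,\sigma^2/n)$ has radius $\sigma z(\delta)$, where $z(\delta)=\Phi^{-1}(1-\delta/2)$. Recall that $z(\delta)^2\le2\log(1/\delta)$, and that the ratio of the two sides tends to one as $\delta\to0$.

## 3 What does semiparametric efficiency leave open?

### 3.1 What if the PTA is too strong?

Take two of the PTAs above, with $\sigma_0<\sigma_j$. Then $w_0\notin\mathcal W_j$. Some shift of the cohort means therefore preserves PTA $j$ but changes $w_0'\mu-\theta$. Such shifts leave $\Omega$ unchanged. Hence GMM based on PTA 0 has unbounded asymptotic bias under PTA $j$.

### 3.2 What if we want high confidence?

Fix $\theta=ATT(g,t)$. Call an estimator *outcome-linear* if

$$
\tilde\theta=\sum_{i:G_i=g}\omega_iY_{it}+B,
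$$

where the $\omega_i$ and $B$ depend only on the rest of the data, and $\sum_i\omega_i\to1$ in probability.

DID estimators built from sample means have this form. So does (2.1) with sample means and covariances. Indeed, no restriction involves $m_{g,t}$, so these outcomes enter only through their mean and their sample covariances with untreated outcomes.

**Proposition 3.1.** *For every sequence $\delta_n\to0$, there is a law $P$ with finite, positive definite $\Sigma_g$ that satisfies all three PTAs and under which every outcome-linear estimator has*

$$
\limsup_{n\to\infty}\ Q_P(\tilde\theta,\delta_n)/z(\delta_n)=\infty.
$$

*Proof.* See Appendix A.4.

Thus, under two moments, the Gaussian guarantee for GMM does not extend to any vanishing sequence of error probabilities.

## 4 An efficient and more robust DID estimator

The researcher chooses the smallest error probability of interest, $\underline\delta_n$, subject to

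$$
\underline\delta_n\to0,\qquad \log(1/\underline\delta_n)=o(n). \tag{4.1}
$$

Put $\bar z=z(\underline\delta_n)$ and $k=\lceil\bar z^2\rceil$. There is no other tuning parameter. Let PTAs $0,\dots,J$ be nested. The estimator has three steps.

**Step 1: filter each cohort.** For a set $S$ of units, let $\bar Y_S$ be their mean and $V_S=\sum_{i\in S}(Y_i-\bar Y_S)^{\otimes2}$. Let $S_0$ consist of the $N_g$ units of cohort $g$. For $h=0,\dots,k-1$, form $S_{h+1}$ by deleting the unit of $S_h$ with the largest leverage

$$
(Y_i-\bar Y_{S_h})'V_{S_h}^+(Y_i-\bar Y_{S_h}),
$$

breaking ties by index. Set

$$
\hat h=\min\{h\le k:V_{S_h}\preceq2V_{S_k}\},\qquad \hat m_g=\bar Y_{S_{\hat h}},\qquad \hat\Sigma_g=V_{S_k}/N_g,\qquad \hat p_g=N_g/n.
$$

If some $N_g\le k$, define all estimates arbitrarily.

**Step 2: estimate under each PTA.** Form $\hat\mu$ and $\hat\Omega$ from Step 1 and compute (2.1). From now on, $\hat\theta_j$ and $\hat\sigma_j$ denote these filtered versions. Note that $\hat\sigma_0\le\dots\le\hat\sigma_J$.

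**Step 3: clip.** Start from $u_0=\hat\theta_0$. For $j=1,\dots,J$, let $u_j$ be the point nearest to $u_{j-1}$ in

$$
C_j=\Big[\hat\theta_j-(\hat\sigma_j-\hat\sigma_0)\frac{\bar z}{\sqrt n},\ \ \hat\theta_j+(\hat\sigma_j-\hat\sigma_0)\frac{\bar z}{\sqrt n}\Big].
$$

The estimator is $\hat\theta=u_J$.

Sequential deletion of extreme points is classical; see Rosner (1983) and Dunagan and Vempala (2004). Here the covariance uses all $k$ deletions, while the mean uses only as many as are needed. In Step 3, the threshold is a multiple of the *difference of the standard errors*. A Hausman test would use the standard error of the difference.

The next condition defines the classes over which our results are uniform. Let $\rho^2=(Y-m_G)'\Sigma_G^+(Y-m_G)$.

**Assumption 4.1 (Tails and cohort sizes).** For a given nonincreasing function $\tau$ with $\tau(b)\to0$ as $b\to\infty$, and a given sequence $\nu_n$ with $\nu_n/k\to\infty$,

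$$
E[\rho^21\{\rho>b\}\mid G=g]\le\tau(b)\quad\text{and}\quad np_g\ge\nu_n\qquad\text{for all } g\in\mathcal G,\ b\ge1.
$$

Every fixed law obeying Assumption 2.1 satisfies this for some $\tau$ and $\nu_n$. The estimator uses neither.

**Proposition 4.1.** *Let PTAs $0,\dots,J$ be nested, let (4.1) hold, and fix $K<\infty$. The following statements hold uniformly over $\delta\in[\underline\delta_n,1/2]$ and over laws satisfying Assumptions 2.1, 2.2 and 4.1 with $0<\sigma_J\le K\sigma_0$.*

*(i) Under PTA 0, $\hat\theta$ is semiparametrically efficient:*

$$
\frac{\sqrt n(\hat\theta-\theta)}{\sigma_0}=\frac1{\sigma_0\sqrt n}\sum_{i=1}^n\phi_{w_0}(G_i,Y_i)+o_p(1)\ \xrightarrow{d}\ N(0,1).
$$

*(ii) Under PTA 0,*

$$
Q_P(\hat\theta,\delta)\le(1+o(1))\,\sigma_0z(\delta).
$$

*(iii) Under PTA $j$, whether or not the stronger PTAs hold,*

$$
Q_P(\hat\theta,\delta)\le\sigma_jz(\delta)+(\sigma_j-\sigma_0)\bar z+o(\sigma_0\bar z).
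$$

*(iv) For every $j$ and $\varepsilon>0$, $P(|\hat\sigma_j/\sigma_j-1|>\varepsilon)=o(\underline\delta_n)$.*

*Proof.* See Appendices A.1 and A.2.

Take PTA 0 to be the not-yet-treated assumption. Applied to each coordinate of the parameter vector, part (i) then gives the conclusions of Proposition 4.1 of M&S. It also allows singular covariances and vanishing cohort shares. By Section 3, GMM satisfies neither (ii) nor (iii). At $\delta=\underline\delta_n$, the leading term in (iii) is $(2\sigma_j-\sigma_0)\bar z$. This is less than twice what one could achieve knowing that PTA $j$ is the right assumption.

To illustrate, consider the stylized design of M&S, with $\mathcal T=4$, $\mathcal G=\{3,4,\infty\}$ and $\theta=ATT(3,3)$. Suppose the noise is a unit effect plus iid errors of variance one, and let $p_3=p_4=0.45$. The three efficiency bounds are

$$
\tfrac32\Big(\tfrac1{0.45}+\tfrac1{0.55}\Big),\qquad 2\Big(\tfrac1{0.45}+\tfrac1{0.55}\Big),\qquad 2\Big(\tfrac1{0.45}+\tfrac1{0.1}\Big).
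$$

The table gives the limiting worst-case value of $Q_P(\cdot,\underline\delta_n)/\bar z$ under each PTA.

| Estimator | All periods | Not-yet-treated | Never-treated |
|---|---|---|---|
| Step 2, all periods | 2.46 | $\infty$ | $\infty$ |
| Step 2, not-yet-treated | 2.84 | 2.84 | $\infty$ |
| Step 2, never-treated | 4.94 | 4.94 | 4.94 |
| $\hat\theta$, last two PTAs | 2.84 | 2.84 | 7.05 |
| $\hat\theta$, all three PTAs | 2.46 | 3.22 | 7.43 |

**Remark 4.1.** Event-study parameters weight the $ATT(g,t)$ by cohort shares, so they are smooth functions $\theta=f(\mu)$. For these, compute $\hat w_j$ and $\hat\sigma_j$ with $\hat a=\nabla f(\mu)|_{\mu=\hat\mu}$ in place of $a_j$, and set $\hat\theta_j=f(\hat\mu)+(\hat w_j-\hat a)'\hat\mu$. Suppose that $\mu$ stays in a compact set near which $f$ is continuously differentiable, and that $\Omega$ and $1/\sigma_0$ stay bounded. Then Proposition 4.1 holds with $a_j=\nabla f(\mu)$; see Appendix A.2.

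**Remark 4.2.** At a fixed level $\delta$, one may keep $k$ and use the threshold $\bar z=z(\delta/(J+1))$ in Step 3. Inequality (A.3), Lemma A.3(b) and a union bound then give

$$
P\big(\sqrt n|\hat\theta-\theta|>(2\hat\sigma_j-\hat\sigma_0)\bar z\big)\le\delta+o(1)\quad\text{under PTA } j.
$$

With two PTAs and $\delta=0.05$, the threshold is $2.24$. This version gives up exact efficiency in return for a root-$n$ rate under every PTA.

## 5 The robustness–efficiency frontier

We now allow any finite list of PTAs. Define

$$
\sigma_{jl}^2=\min\{w'\Omega w:w\in\mathcal W_j\cap\mathcal W_l\}.
$$

Thus $\sigma_{jj}=\sigma_j$, and $\sigma_{jl}=\max(\sigma_j,\sigma_l)$ in the nested case.

We assume that each pairwise intersection is nonempty. Otherwise $a_j-a_l\notin\operatorname{row}(R_j)+\operatorname{row}(R_l)$, so some $d\in\ker R_j\cap\ker R_l$ has $a_j'd\ne a_l'd$. Moving $\mu$ along $d$ gives a law to which the two PTAs assign different values of $\theta$. No estimator is then consistent under both.

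### 5.1 Can any estimator do better?

Fix a law $P^*$ with positive definite $\Omega$ that satisfies all the PTAs, with a common value of $\theta$ and all $\sigma_j>0$. Define the local worst-case radius

$$
\mathcal R_j(\tilde\theta,\delta)=\sup\Big\{Q_P(\tilde\theta,\delta):\ P\text{ satisfies PTA } j,\ \ \Big|\frac{dP}{dP^*}-1\Big|\le\big(\bar z/\sqrt n\big)^{1/2}\Big\}.
$$

Here the target is $a_j'\mu(P)$. Assumption 4.1 holds on these neighborhoods, and $\Omega(P)\to\Omega(P^*)$ uniformly on them (Appendix A.3). In statements about $\mathcal R_j$, all variances are evaluated at $P^*$.

**Proposition 5.1.** *Let (4.1) hold, and let $\delta_n,\delta_n'\in[\underline\delta_n,1/2]$. Let $\tilde\theta$ be any sequence of estimators, possibly depending on $P^*$ and on these levels. Then:*

*(i) $\mathcal R_j(\tilde\theta,\delta_n)\ge(1-o(1))\,\sigma_jz(\delta_n)$.*

*(ii) If $\min(\delta_n,\delta_n')\to0$, then*

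$$
\mathcal R_j(\tilde\theta,\delta_n)+\mathcal R_l(\tilde\theta,\delta_n')\ \ge\ (1-o(1))\,\sigma_{jl}\,\{z(\delta_n)+z(\delta_n')\}.
$$

*Proof.* See Appendix A.3.

Part (i) shows that Proposition 4.1(ii) is optimal at every level. Next, take nested PTAs and any estimator that is efficient under PTA 0 at level $\underline\delta_n$, so that $\mathcal R_0(\tilde\theta,\underline\delta_n)\le(1+o(1))\sigma_0\bar z$. Part (ii) with $l=0$ gives

$$
\mathcal R_j(\tilde\theta,\delta_n)\ \ge\ \sigma_jz(\delta_n)+(\sigma_j-\sigma_0)\bar z-o(\bar z).
$$

This matches Proposition 4.1(iii). Among such estimators, $\hat\theta$ is therefore the most robust up to $o(\bar z)$, for all weaker PTAs in the list and all levels at once.

### 5.2 What if the PTAs are not nested?

The pairwise bounds are the only constraints. Give PTA $j$ a level $\delta_{j,n}\ge\underline\delta_n$ with $\delta_{j,n}\to0$, and write $z_j=z(\delta_{j,n})$. A PTA may appear several times with different levels. Let $\hat\theta_{jl}$ and $\hat\sigma_{jl}$ be the filtered estimates (2.1) for the weight set $\mathcal W_j\cap\mathcal W_l$.

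**Proposition 5.2.** *Let (4.1) hold and fix $\gamma>1$. Let $\hat r_j$ be any statistics with $\hat r_j+\hat r_l\ge\hat\sigma_{jl}(z_j+z_l)$ for all $j,l$. Define*

$$
\check\theta=\max_j\min_l\big\{\hat\theta_{jl}+\gamma(\hat\sigma_{jl}z_j-\hat r_j)/\sqrt n\big\}.
$$

*(i) Uniformly over laws satisfying PTA $j$ and Assumptions 2.1, 2.2 and 4.1 with $\sigma_j>0$,*

$$
P(\sqrt n|\check\theta-\theta|>\gamma\hat r_j)=o(\delta_{j,n}).
$$

*(ii) Suppose that numbers $r_j=r_{j,n}$ satisfy $r_j+r_l\ge\sigma_{jl}(z_j+z_l)$ at $P^*$ for all $j,l$. Then the $\hat r_j$ can be chosen so that $\mathcal R_j(\check\theta,\delta_{j,n})\le\gamma^2r_j$ for all $j$ and all large $n$.*

*Proof.* See Appendix A.2.

For two nested PTAs and a common level, the frontier is the line segment $r_0+r_1=2\sigma_1z$ with $\sigma_0z\le r_0\le\sigma_1z$. Error radius is traded one for one between the two assumptions.

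For a non-nested example, suppose there are three comparison cohorts for $ATT(g,g)$, and one unknown cohort among them may violate parallel trends. No linear estimator is valid under all three resulting PTAs, but any two PTAs share one valid cohort. If each $2\times2$ comparison has asymptotic standard deviation $s$, the smallest common radius is $sz$ to first order.

### 5.3 Can the conditions be relaxed?

**Proposition 5.3.** *Let PTA 0 be the all-periods or the not-yet-treated assumption, and consider laws satisfying it with finite, positive definite $\Sigma_g$.*

*(i) If $\log(1/\underline\delta_n)/n\not\to0$, then no estimator of $ATT(g,t)$ satisfies the bound in Proposition 4.1(ii), uniformly in $\delta$, at every fixed law.*

*(ii) Let $\theta=ATT(g,g)$, and suppose $\mathcal G$ contains a cohort $g'$ with $g<g'<\infty$. For every $n$, every $\delta<1/2$ and every estimator, $\sup_PQ_P(\tilde\theta,\delta)/\sigma_0(P)=\infty$, even over laws with equal cohort shares.*

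*Proof.* See Appendix A.4.

Part (i) shows that the range of levels in (4.1) is the widest possible. Part (ii) shows that uniformity in $P$ requires some tail condition.

## 6 Conclusion

We have shown that a DID estimator can attain the efficiency bound of a strong PTA at all subexponential error probabilities and remain accurate when only a weaker PTA holds. The price is known exactly to first order, and for general lists of PTAs it is determined by pairwise comparisons.

Our results are asymptotic and require each cohort to be large relative to $\log(1/\underline\delta_n)$. Like M&S, we keep $\mathcal T$ fixed and omit covariates. The frontier covers PTAs that are linear in $\mu$, so it does not include their Assumption 5.1, whose weights depend on the cohort shares.

## Appendix A Proofs

Uniform statements are proved along arbitrary sequences of laws and levels, passing to subsequences when convenient. We use Bernstein's inequality in the following form. A sum of independent centered terms, each bounded by $B$ and with total variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2By/3)\}$.

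### A.1 The filtered estimators

The leverage of unit $i$ in $S$ is the least $\lambda\ge0$ with $(Y_i-\bar Y_S)^{\otimes2}\preceq\lambda V_S$. Step 1 therefore commutes with injective affine maps of the data.

**Lemma A.1.** *Apply Step 1 to vectors $Z_1,\dots,Z_N$, obtaining $\hat m$ and $\hat\Sigma$. Let $H$ be a set of indices with $|Z_i|\le b$ on $H$, where $b\ge1$. Put $q=N-|H|$ and let $0<\varepsilon\le1/5$. Suppose that $q\le k\le N/4$, that $36qb^2\le\varepsilon N$, and that*

$$
(1-\varepsilon)NI\preceq V_S\preceq(1+\varepsilon)NI\quad\text{for all } S\subseteq H\text{ with }|S|\ge N-2k.
$$

*Then $(1-\varepsilon)I\preceq\hat\Sigma\preceq(1+3\varepsilon)I$ and $|\hat m-\bar Z_H|\le6\sqrt{q/N}$.*

*Proof.* For nonempty $S'\subseteq S$, put $B=\sum_{i\in S\setminus S'}(Z_i-\bar Z_S)^{\otimes2}$. Then

$$
V_S=V_{S'}+|S'|(\bar Z_{S'}-\bar Z_S)^{\otimes2}+B, \tag{A.1}
$$

$$
|S'|^2(\bar Z_{S'}-\bar Z_S)^{\otimes2}\preceq|S\setminus S'|\,B. \tag{A.2}
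$$

Inequality (A.2) is Cauchy–Schwarz applied to $|S'|(\bar Z_{S'}-\bar Z_S)=-\sum_{S\setminus S'}(Z_i-\bar Z_S)$. By (A.1), $V_S$ increases with $S$. Hence $V_{S_h}\succeq V_{S_h\cap H}\succeq(1-\varepsilon)NI$ for all $h\le k$.

We claim that $V_{S_h}\preceq\frac{1+\varepsilon}{1-\varepsilon}NI$ for some $h\le q$. If the first $q$ deleted units all lie outside $H$, then $S_q=H$ and the claim holds.

Otherwise, for some $h<q$, the unit $i$ deleted from $S=S_h$ lies in $S'=S\cap H$. Note that $|S'|\ge N/2$. In the norm $\|v\|^2=v'V_S^{-1}v$, (A.1) gives

$$
\|Z_i-\bar Z_S\|\le\|Z_i-\bar Z_{S'}\|+\|\bar Z_{S'}-\bar Z_S\|\le\frac{2b}{\sqrt{N/2}}+\frac1{\sqrt{|S'|}}\le3b\sqrt{2/N}.
$$

Since $i$ has the largest leverage, all leverages in $S$ are at most $18b^2/N$. Thus $B\preceq(18qb^2/N)V_S\preceq(\varepsilon/2)V_S$. By (A.2), the middle term of (A.1) is at most $B$. So $(1-\varepsilon)V_S\preceq V_{S'}\preceq(1+\varepsilon)NI$, which proves the claim.

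The claim gives the upper bound on $\hat\Sigma$. Since $(1+\varepsilon)/(1-\varepsilon)^2\le2$, it also gives $\hat h\le q$. Moreover, $V_{S_{\hat h}}\preceq2V_{S_k}\preceq3NI$.

Finally, let $S'=S_{\hat h}\cap H$. It has at least $N/2$ elements, and it omits at most $q$ elements from each of $S_{\hat h}$ and $H$. Applying (A.2) to both sets gives

$$
|\hat m-\bar Z_H|\le(\sqrt{12}+\sqrt{4.8})\sqrt{q/N}\le6\sqrt{q/N}.\qquad\square
$$

Fix a sequence $x=x_n\in[1,\sqrt k]$. We use the following terms.

- Events $E_n$ are *negligible* if, for every $C$, $P(E_n)\le e^{-Cx^2}$ for all large $n$.
- $U=o_*(y_n)$ means that $\{|U|>\varepsilon y_n\}$ is negligible for every $\varepsilon>0$.
- $U=O_*(y_n)$ means that for every $C$ there is $C'$ with $P(|U|>C'y_n)\le e^{-Cx^2}$ for all large $n$.

Union bounds give the usual rules, including $o_*(1)O_*(x)=o_*(x)$. For $x=1$, these symbols are $o_p$ and $O_p$. If $\delta_n\to0$ and $x=z(\delta_n)$, negligible events have probability $o(\delta_n)$.

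**Lemma A.2.** *Let Assumptions 2.1 and 4.1 hold. For each $\varepsilon>0$, $(1-\varepsilon)\Omega\preceq\hat\Omega\preceq(1+\varepsilon)\Omega$ outside a negligible event. Moreover, there is a factorization $\Omega=\Lambda\Lambda'$ such that, outside a negligible event,*

$$
\sqrt n(\hat\mu-\mu)=\Lambda\{\xi+o_*(x)\}.
$$

*Here $\xi$ is a sum of $n$ iid centered vectors with norms bounded by $o(1/x)$, and $\operatorname{Var}\xi-I\to0$. In particular, $\xi=O_*(x)$. If $x=1$, then for any nonrandom $w$,*

$$
w'\Lambda\xi=n^{-1/2}\sum_i\phi_w(G_i,Y_i)+o_p(1)\sqrt{w'\Omega w}.
$$

*Proof.* Put

$$
s_n=\sqrt{k/\nu_n},\qquad t_n=\max\{s_n,\tau(s_n^{-1/2})\},\qquad \eta=\{\log(1/t_n)\}^{-1/4}.
$$

All three tend to zero. Also $\eta\ge s_n^{1/2}$, because $\log(1/t_n)\le\log(1/s_n)\le s_n^{-2}$.

Fix a cohort $g$, and write $E_g$ for expectation given $G=g$. Within the cohort, $Y=m_g+L_gZ$, where $L_g$ has full column rank, $E_gZ=0$, $E_gZZ'=I$ and $|Z|=\rho$. If $\Sigma_g=0$, Step 1 is exact. Otherwise we may apply it to the $Z_i$. Let

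$$
\nu=np_g,\qquad N=N_g,\qquad b=\eta\sqrt\nu/x,\qquad H=\{i:G_i=g,\ |Z_i|\le b\}.
$$

Then $b\ge\eta/s_n\ge s_n^{-1/2}$, so $b\to\infty$ and $\tau(b)\le t_n=\exp(-\eta^{-4})$.

*Counts.* Since $\nu/x^2\to\infty$, Bernstein's inequality gives $N/\nu=1+o_*(1)$. The count $q=N-|H|$ is binomial with mean at most $\nu\tau(b)/b^2\le t_nx^2/\eta^2$. The Chernoff bound $P(q\ge u)\le(\mathrm e\,Eq/u)^u$ yields

$$
P(q\ge\eta^2x^2)\le\exp\{-x^2\eta^2(\eta^{-4}-1-\log\eta^{-4})\}.
$$

This event is negligible. Outside it, $q\le k$ and $36qb^2\le36\eta^4\nu=o(\nu)$.

*Subsets of $H$.* Let $f$ be a coordinate of $Z$ or an entry of $ZZ'$. Fix $M\ge1$ and put $f_M=f1\{|Z|\le M\}$. For every $S\subseteq H$ with $|S|\ge N-2k$,

$$
\Big|\frac1\nu\sum_{S}f(Z_i)-E_gf\Big|\le\Big|\frac1\nu\sum_{G_i=g}f_M(Z_i)-E_gf_M\Big|+\frac{2kM^2}\nu+\frac1\nu\sum_{G_i=g}|Z_i|^21\{M<|Z_i|\le b\}+\tau(M).
$$

The right side does not depend on $S$. Its first term is $o_*(1)$ by Bernstein's inequality, and its second tends to zero.

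The third term has mean at most $\tau(M)$. Its summands are bounded by $b^2$ and have total variance at most $\nu b^2\mathcal T$. It therefore exceeds $\tau(M)+\varepsilon$ with probability at most $2\exp\{-\varepsilon^2\nu/((2\mathcal T+\varepsilon)b^2)\}$. This is negligible because $\nu/b^2=x^2/\eta^2$.

Since $M$ is arbitrary, $V_S/N=I+o_*(1)$ uniformly over these $S$. Lemma A.1 now applies for every small $\varepsilon$. In the $Z$ coordinates, it gives

$$
\hat\Sigma=I+o_*(1),\qquad \sqrt\nu\,(\hat m-\bar Z_H)=o_*(x).
$$

*Linear term.* Let $U=Z1\{|Z|\le b\}$ and

$$
\xi_g=\nu^{-1/2}\sum_{i=1}^n1\{G_i=g\}(U_i-E_gU).
$$

We have $|E_gU|\le\tau(b)/b$, so $\sqrt\nu|E_gU|\le xt_n/\eta=o(x)$. The terms of $\xi_g$ have norm at most $2\eta/x$, and $(1-2t_n)I\preceq\operatorname{Var}\xi_g\preceq I$. Bernstein's inequality gives $\xi_g=O_*(x)$. Hence

$$
\sqrt\nu\,\bar Z_H=\frac\nu{|H|}\Big(\xi_g+\frac N\nu\sqrt\nu\,E_gU\Big)=\xi_g+o_*(x).
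$$

*Shares.* Put $\xi_p=n^{-1/2}\sum_i\Sigma_p^{-1/2}(e_i-p)$. A centered function of $G$ with unit variance is bounded by $(\min_gp_g)^{-1/2}$. The terms of $\xi_p$ thus have norm at most $\nu_n^{-1/2}=o(1/x)$.

With $c_\infty=0$, we have $c'\hat\Sigma_pc=\min_u\sum_g\hat p_g(c_g-u)^2$. So $\hat p_g/p_g=1+o_*(1)$ gives the two-sided bound for this block of $\hat\Omega$.

Finally, let $\Lambda=\operatorname{blockdiag}((L_g/\sqrt{p_g})_g,\Sigma_p^{1/2})$, and stack the $\xi_g$ and $\xi_p$ into $\xi$. The blocks are uncorrelated. The last assertion of the lemma holds because $\xi_g-\nu^{-1/2}\sum_{G_i=g}Z_i$ has second moment at most $\tau(b)$. $\square$

**Lemma A.3.** *Let Assumptions 2.1 and 4.1 hold, and let $\sigma_j>0$.*

*(a) For every $\varepsilon>0$, $P(|\hat\sigma_j/\sigma_j-1|>\varepsilon)=o(\underline\delta_n)$.*

*(b) Under PTA $j$, $\sqrt n(\hat\theta_j-\theta)/\sigma_j=(\sigma_j\sqrt n)^{-1}\sum_i\phi_{w_j}(G_i,Y_i)+o_p(1)\xrightarrow{d}N(0,1)$.*

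*(c) Under PTA $j$, if $\underline\delta_n\le\delta_n\to0$ and $\gamma>1$, then $P(\sqrt n|\hat\theta_j-\theta|>\gamma\hat\sigma_jz(\delta_n))=o(\delta_n)$.*

*Proof.* Suppose $(1-\varepsilon)\Omega\preceq\hat\Omega\preceq(1+\varepsilon)\Omega$. Minimizing over $\mathcal W_j$ gives $|\hat\sigma_j^2/\sigma_j^2-1|\le\varepsilon$. Taking $x=\bar z$ in Lemma A.2 proves (a).

The first-order condition for $w_j$ gives $w_j'\Omega(\hat w_j-w_j)=0$. On the same event,

$$
|\Lambda'(\hat w_j-w_j)|^2=\hat w_j'\Omega\hat w_j-\sigma_j^2\le\frac{2\varepsilon}{1-\varepsilon}\,\sigma_j^2 .
$$

Under PTA $j$, we have $\hat w_j'\mu=\theta$. With the unit vector $v=\Lambda'w_j/\sigma_j$, it follows that

$$
\sqrt n(\hat\theta_j-\theta)/\sigma_j=\{v+o_*(1)\}'\{\xi+o_*(x)\}=v'\xi+o_*(x).
$$

For (b), take $x=1$ and apply Lindeberg's theorem to $v'\xi$. For (c), take $x=z(\delta_n)$ and $1<\gamma'<\gamma$. Bernstein's inequality gives

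$$
P(|v'\xi|>\gamma'x)\le2\exp\{-\gamma'^2x^2/(2+o(1))\}=o(\delta_n).
$$

Together with (a), this proves (c). $\square$

### A.2 Upper bounds

**Proof of Proposition 4.1.** Part (iv) is Lemma A.3(a).

*Part (i).* Pass to a subsequence on which each $\sigma_l/\sigma_0$ converges. We show by induction that $u_l-\hat\theta_0=o_p(\sigma_0/\sqrt n)$.

If $\lim\sigma_l/\sigma_0>1$, the half-width of $C_l$ divided by $\sigma_0/\sqrt n$ diverges in probability. Since $u_{l-1}-\hat\theta_l=O_p(\sigma_0/\sqrt n)$, we have $u_l=u_{l-1}$ with probability tending to one.

If the limit is one, then $E(\phi_{w_l}-\phi_{w_0})^2=\sigma_l^2-\sigma_0^2=o(\sigma_0^2)$, because $w_l\in\mathcal W_0$. Lemma A.3(b) gives $\hat\theta_l-\hat\theta_0=o_p(\sigma_0/\sqrt n)$, and $u_l$ lies between $u_{l-1}$ and $\hat\theta_l$.

This completes the induction, and (i) follows from Lemma A.3(b).

*Parts (ii) and (iii).* Suppose PTA $j$ holds, so that every PTA $l\ge j$ holds. Put $D=\max_{l\ge j}\sqrt n|\hat\theta_l-\theta|/\hat\sigma_l$. By construction,

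$$
\sqrt n|u_j-\theta|\le\hat\sigma_jD+(\hat\sigma_j-\hat\sigma_0)\bar z .
$$

For $l>j$,

$$
\sqrt n\operatorname{dist}(\theta,C_l)\le\{\hat\sigma_lD-(\hat\sigma_l-\hat\sigma_0)\bar z\}_+\le\hat\sigma_0D+\hat\sigma_J(D-\bar z)_+ .
$$

The point $u_l$ lies between $u_{l-1}$ and any point of $C_l$. Hence $|u_l-\theta|\le\max\{|u_{l-1}-\theta|,\operatorname{dist}(\theta,C_l)\}$, and so

$$
\sqrt n|\hat\theta-\theta|\le\hat\sigma_jD+(\hat\sigma_j-\hat\sigma_0)\bar z+\hat\sigma_J(D-\bar z)_+ . \tag{A.3}
$$

Let $\delta_n\to0$, $z=z(\delta_n)$ and $0<\varepsilon<1$. By Lemma A.3, outside an event of probability $o(\delta_n)$ we have $D\le(1+\varepsilon)z$ and $|\hat\sigma_l/\sigma_l-1|\le\varepsilon$ for all $l$. Since $z\le\bar z$, the last term of (A.3) is then at most $2K\varepsilon\sigma_0z$.

The first term is at most $(1+\varepsilon)^2\sigma_jz$. The middle term vanishes when $j=0$, and otherwise it is at most $(\sigma_j-\sigma_0)\bar z+2K\varepsilon\sigma_0\bar z$. Letting $\varepsilon\downarrow0$ proves (ii) and (iii) for such sequences.

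If $\delta_n$ stays away from zero, (ii) follows from (i). For (iii), use monotonicity of $Q_P$ and the case just proved, at the level whose critical value is $\sqrt{\bar z}$. $\square$

**Proof of Remark 4.1.** Since $\Omega$ is bounded, $\hat\mu-\mu=O_*(x/\sqrt n)=o_*(1)$. Hence $\hat a-\nabla f(\mu)=o_*(1)$. Under PTA $j$,

$$
\hat\theta_j-f(\mu)=\hat w_j'(\hat\mu-\mu)+\{f(\hat\mu)-f(\mu)-\hat a'(\hat\mu-\mu)\},
$$

and the term in braces is $o_*(x/\sqrt n)$. The map $a_j\mapsto\hat w_j$ in (2.1) is linear and does not increase the $\hat\Omega$-seminorm. Replacing $\nabla f(\mu)$ by $\hat a$ therefore changes $\Lambda'\hat w_j$ and $\hat\sigma_j$ by $o_*(1)$. So Lemma A.3 still holds, and the preceding proof applies. $\square$

**Proof of Proposition 5.2.** Suppose PTA $i$ holds. Every weight in $\mathcal W_i\cap\mathcal W_l$ is then valid. By Lemma A.3(c), outside an event of probability $o(\delta_{i,n})$,

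$$
\sqrt n|\hat\theta_{il}-\theta|\le\gamma\hat\sigma_{il}z_i\quad\text{for all } l.
$$

Taking $j=i$ in the maximum gives $\sqrt n(\check\theta-\theta)\ge-\gamma\hat r_i$. Taking $l=i$ in each minimum gives

$$
\sqrt n(\check\theta-\theta)\le\gamma\max_j\{\hat\sigma_{ji}(z_i+z_j)-\hat r_j\}\le\gamma\hat r_i .
$$

This proves (i). For (ii), put $\hat c=\max_{j,l}\hat\sigma_{jl}(z_j+z_l)/(r_j+r_l)$ and $\hat r_j=\hat cr_j$. By Lemma A.3(a) and the first paragraph of Appendix A.3, $P(\hat c>\gamma)=o(\underline\delta_n)$ uniformly on the neighborhoods. Now apply (i). $\square$

### A.3 Lower bounds

**The neighborhoods.** Suppose $|dP/dP^*-1|\le\varepsilon\le1/2$, and put $c=(1+\varepsilon)/(1-\varepsilon)\le3$. The ratios of cohort shares and of conditional densities lie in $[1/c,c]$. A variance is a minimum of second moments, so $c^{-2}\Omega(P^*)\preceq\Omega(P)\preceq c^2\Omega(P^*)$. In $P^*$-standardized coordinates, each cohort mean under $P$ has norm at most $\sqrt3$. Thus $\rho_P\le\sqrt3(\rho_{P^*}+\sqrt3)$, which gives a common $\tau$.

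**A submodel.** All moments in this paragraph are under $P^*$. For large $M$, let

$$
X=(Y-m_G)1\{|Y-m_G|\le M\},\qquad \Gamma_g=E_gXX'.
$$

For small $d$, let $P_d$ have shares $p+d_{[p]}$. Given $G=g$, let it have density $1+d_{[g]}'\Gamma_g^{-1}(X-E_gX)$ with respect to the conditional law under $P^*$. Then $\mu(P_d)=\mu(P^*)+d$.

The density $dP_d/dP^*$ is a quadratic polynomial in $d$ with bounded coefficients. The family is therefore differentiable in quadratic mean at zero. Its information matrix $I_M$ is block diagonal, with blocks $p_g\Gamma_g^{-1}\operatorname{Var}_g(X)\Gamma_g^{-1}$ and $\Sigma_p^{-1}$. Hence $I_M\to\Omega^{-1}$ as $M\to\infty$.

Expanding the logarithm shows that, as $d,\tilde d\to0$, the variable $\log(dP_d/dP_{\tilde d})$ has under $P_{\tilde d}$

$$
\text{mean }-\tfrac12(d-\tilde d)'I_M(d-\tilde d)+o(|d-\tilde d|^2)\quad\text{and variance }O(|d-\tilde d|^2). \tag{A.4}
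$$

Laws $P_d$ with $|d|=O(\bar z/\sqrt n)$ eventually lie in the neighborhoods that define $\mathcal R_j$.

**Proof of Proposition 5.1.** We start with (ii). Let $w$ attain $\sigma=\sigma_{jl}$. By the first-order condition, $\Omega w$ is orthogonal to $\operatorname{row}(R_j)\cap\operatorname{row}(R_l)$. We can therefore write

$$
\Omega w=d_j-d_l,\qquad R_jd_j=0,\qquad R_ld_l=0.
$$

Since $w\in\mathcal W_j\cap\mathcal W_l$, we have $a_j'd_j-a_l'd_l=w'\Omega w=\sigma^2$. Fix $\gamma\in(0,1)$, and choose $M$ so that $\kappa=w'\Omega I_M\Omega w/\sigma^2$ satisfies $\gamma^2\kappa<1$.

Pass to a subsequence on which $\delta_n$ and $\delta_n'$ converge. Put $y=z(\delta_n)$ if $\delta_n\to0$, and $y=0$ otherwise. Define $y'$ from $\delta_n'$ in the same way. Then $y+y'\sim z(\delta_n)+z(\delta_n')$. Let

$$
s=\frac{\gamma(y+y')}{\sigma\sqrt n},\qquad d_c=\frac{y'd_j+yd_l}{y+y'}.
$$

The laws $P_{sd_j}$ and $P_{sd_l}$ satisfy PTAs $j$ and $l$, respectively. Their targets $\theta^{(j)}$ and $\theta^{(l)}$ differ by $s\sigma^2$.

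Let $E=\{\sqrt n|\tilde\theta-\theta^{(j)}|>\mathcal R_j(\tilde\theta,\delta_n)\}$, so that $P_{sd_j}^n(E)\le\delta_n$. If $y=0$, then $d_c=d_j$ and $P^n_{sd_c}(E)\le1/2$.

Otherwise $y\to\infty$ and $s(d_j-d_c)=\gamma y\,\Omega w/(\sigma\sqrt n)$. By (A.4) and Chebyshev's inequality,

$$
\log(dP_{sd_j}^n/dP_{sd_c}^n)\ge-(\gamma^2\kappa+o(1))y^2/2
$$

with $P_{sd_c}^n$-probability tending to one. It follows that

$$
P_{sd_c}^n(E)\le o(1)+\delta_n\exp\{(\gamma^2\kappa+o(1))y^2/2\}\to0 .
$$

The same argument applies to the corresponding event for $l$. At most one of $y,y'$ is zero, so for large $n$ some sample lies in neither event. For that sample, the triangle inequality gives

$$
\mathcal R_j(\tilde\theta,\delta_n)+\mathcal R_l(\tilde\theta,\delta_n')\ge\sqrt n\,s\sigma^2=\gamma\sigma(y+y').
$$

Letting $\gamma\uparrow1$ proves (ii).

Taking $l=j$ and $\delta_n'=\delta_n$ proves (i) when $\delta_n\to0$. For $\delta_n\to\delta>0$, we use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Consider a one-parameter model that is differentiable in quadratic mean at zero with information $\mathcal I>0$, and a target $\psi$ differentiable at zero. The theorem states that, for every estimator sequence and every bowl-shaped loss $\ell$,

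$$
\sup_{F\subset\mathbb R\text{ finite}}\liminf_n\max_{h\in F}E_{h/\sqrt n}\,\ell\big(\sqrt n\{\tilde\theta-\psi(h/\sqrt n)\}\big)\ge E\,\ell\big(N(0,\dot\psi^2/\mathcal I)\big).
$$

Apply it to the path $s\mapsto P_{s\Omega w_j}$, which satisfies PTA $j$ and has $\dot\psi^2/\mathcal I=\sigma_j^2/\kappa$. Take $\ell(u)=1\{|u|>\gamma\sigma_jz(\delta)\}$. If $\mathcal R_j(\tilde\theta,\delta_n)\le\gamma\sigma_jz(\delta)$ infinitely often, the left side is at most $\delta$. The right side exceeds $\delta$ because $\gamma^2\kappa<1$. This contradiction proves (i). $\square$

### A.4 Counterexamples

For a random variable $U$ with finite, positive variance, define $P^U$ as follows. Cohort shares are equal. Given $G$, the outcomes are independent and $N(0,1)$, except that $Y_t$ in cohort $g$ has the law of $U$. All three PTAs hold, and $ATT(g,t)=EU$.

**Proof of Proposition 3.1.** Since $z(\delta_n)^2\delta_n\to0$, we can choose $n_1<n_2<\cdots$ such that $\alpha_h=\delta_{n_h}$ and $\zeta_h=z(\alpha_h)$ satisfy

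$$
\zeta_h\ge1,\qquad h^6\zeta_h^2\alpha_h\le10^{-4},\qquad P(|N(0,1)|>\zeta_h/2)\ge4\alpha_h .
$$

Let $U=U'+U''$, where $U'$ is standard normal and $U''$ is independent of it and symmetric. For each $h$, $U''$ puts total mass $\pi_h=1024h^2\alpha_h/n_h$ on $\pm5h\zeta_h\sqrt{n_h}$. The remaining mass is at zero. Then $\sum_h\pi_h<1$ and $EU''^2=25600\sum_hh^4\zeta_h^2\alpha_h<\infty$.

Take $P=P^U$, $n=n_h$ and $E=\{\sqrt n|\tilde\theta|>h\zeta_h\}$. Condition on all data other than the $U_i$, and suppose that $\sum\omega_i\ge1/2$. There are two cases.

If $\sum\omega_i^2\ge4h^2/n$, condition also on the $U_i''$. Then $\sqrt n\,\tilde\theta$ is normal with standard deviation at least $2h$. So $E$ has conditional probability at least $4\alpha_h$.

Otherwise, the weights with $\omega_i\ge1/(4n)$ sum to at least $1/4$. By Cauchy–Schwarz, there are at least $n/(64h^2)$ of them. With probability at least $1-e^{-16\alpha_h}\ge8\alpha_h$, one of these units has $|U_i''|=5h\zeta_h\sqrt n$. For the first such unit, $\sqrt n\,\omega_i|U_i''|>h\zeta_h$, so at least one of the two signs of $U_i''$ produces $E$. Again $E$ has conditional probability at least $4\alpha_h$.

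Since $P(\sum\omega_i\ge1/2)\to1$, we have $P(E)>\alpha_h$ for large $h$. Hence $Q_P(\tilde\theta,\alpha_h)\ge h\zeta_h$. $\square$

**Proof of Proposition 5.3.** *(i)* Suppose that $\underline\delta_n\le e^{-cn}$ along a subsequence, with $c>0$, and that $\tilde\theta$ satisfies the bound at every law. Let $P=P^U$, where $U$ has the Student density $f(u)\propto(3+u^2)^{-2}$. Put $r=2\sigma_0(P)\sqrt c$ and $E=\{|\tilde\theta|>r\}$. The bound at $\delta=e^{-cn}$ gives $P^n(E)\le e^{-cn}$ for large $n$ in the subsequence.

Define $\tilde P$ by replacing $f$ with $(1-\pi)f(u)+\pi f(u-M)$, where $\pi=2r/M$. Its target is $2r$. The bound at $\delta=1/2$ gives $\tilde P^n(E)\ge1/2$ for large $n$.

We have $f(u-M)/f(u)\le(2+M^2)^2$. By convexity, $KL(\tilde P\|P)\le2\pi\log(2+M^2)$, which is below $c/4$ for a large fixed $M$. The data processing inequality now gives

$$
cn/2\le\tilde P^n(E)\log\frac1{P^n(E)}\le n\,KL(\tilde P\|P)+\log2\le cn/4+\log2 ,
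$$

which is false for large $n$.

*(ii)* Take equal shares, and let $Y_1,\Delta Y_2,\dots,\Delta Y_{\mathcal T}$ be iid $N(0,s^2)$. Let $B$ be an independent Bernoulli($\pi$) variable. Define two laws by modifying $\Delta Y_g$.

- Under $P_0$, add $1-B/\pi$ in cohort $\infty$.
- Under $P_1$, add $1$ in cohort $\infty$, and add $B/\pi$ in every finite cohort later than $g$.

Both laws satisfy PTA 0, with targets $0$ and $-1$. Both have $\sigma_0^2\le2|\mathcal G|s^2$: compare with cohort $g'$ under $P_0$, and with cohort $\infty$ under $P_1$.

The two samples coincide when all $B_i=0$. For small $\pi$, it follows that

$$
P_0^n(\tilde\theta\le-1/2)+P_1^n(\tilde\theta>-1/2)\ge1-n\pi>2\delta .
$$

One of the two laws therefore has $Q_P(\tilde\theta,\delta)\ge\sqrt n/2$. Letting $s\to0$ completes the proof. $\square$
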